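# Asynchronous Dual Coordinate Ascent for Strictly Convex Costs and Linear Constraints: The Exact Damping Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of a strictly convex, possibly nondifferentiable cost subject to $Ex\ge b$ by asynchronous dual coordinate ascent. Each processor performs a line search, without overshooting, from an iterate that is at most $B$ updates old. It then adds a fraction $\gamma$ of its step to the current iterate. We show that the largest fraction that is safe for all such problems is

$$\gamma_B=B^B/(B+1)^{B+1}\approx 1/(eB).$$

For $\gamma\le\gamma_B$ the primal iterates converge to the solution, provided that the cost is closed, continuous on its domain and has a finite conjugate, a constraint qualification holds, and the order is essentially cyclic. No Lipschitz constant, strong convexity or network structure is needed. For every $\gamma\in(\gamma_B,1]$ the method diverges on a problem with two variables.

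For separable costs and $\gamma\le\gamma_B$, only updates that touch a common variable count toward $B$, and any order that relaxes each coordinate infinitely often is allowed. If the dual problem has a solution, the multipliers then converge. Their total movement is at most a constant, depending only on $E$ and $B$, times their initial distance from the dual optimal set.

KEY WORDS: asynchronous computation, coordinate ascent, strict convexity, delay, finite length

## 1. Introduction

We are concerned with the convex program

$$\text{Minimize } f(x)\quad\text{subject to } Ex\ge b. \tag{P}$$

Here $f:\Re^m\to\Re\cup\{+\infty\}$, $b\in\Re^n$, and $E=[e_{ij}]$ is an $n\times m$ matrix whose rows $E_i\in\Re^m$ are nonzero. We write $e^i$ for a coordinate vector, $\|\cdot\|$ for the Euclidean norm, $S$ for the effective domain of $f$, and $X=\{x\mid Ex\ge b\}$. Two assumptions hold throughout.

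**Assumption A:** $f$ is lower semicontinuous, its restriction to $S$ is strictly convex and continuous, and its conjugate $g$ is finite everywhere.

**Assumption B:** Either $X$ meets $\mathrm{ri}(S)$, or $\mathrm{cl}(S)$ is polyhedral and $X$ meets $S$.

Assumption A is that of Tseng [1], and Assumption B consists of the two basic cases of his constraint qualification. They imply that $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$, that (P) has a unique solution $x^*$, and that $g$ is continuously differentiable ([17], Theorem 26.3). The dual problem is

$$\text{Maximize } q(p)=\langle b,p\rangle-g(E^Tp)\quad\text{subject to } p\ge0. \tag{D}$$

Put $\chi(p)=\nabla g(E^Tp)$, so that $\nabla q(p)=b-E\chi(p)$ and $E^Tp\in\partial f(\chi(p))$. We have $q(p)\le f(x^*)$ for $p\ge0$. The optimal set $P^*$ of (D) may be empty or unbounded, and $\chi=x^*$ on $P^*$.

Sequential coordinate ascent on $q$ needs little more than strict convexity of $f$ [1]–[3]. One of its attractions, stressed in [1], is that it lends itself to parallel computation. The theory for processors that do not wait for one another is much narrower.

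For network flow problems, asynchronous relaxation converges because the relaxation map is monotone and nonexpansive in the maximum norm [4], [5]. These properties fail for general $E$. The results known to us for general $E$ rest on Lipschitz-type bounds on $\nabla q$ [6]–[9], and some also require a random order. Assumption A provides no such bound, even locally.

Convergence of the multipliers is delicate even without delays. It is known for network flows [10], and for essentially cyclic orders when $g$ has a positive definite Hessian at the solution [11]. Finite length in an arbitrary order is known for products of orthogonal projections in $\Re^m$ [12]. Recent bounds on the multipliers for entropy costs again use nonexpansiveness [13]. For a general smooth convex function, exact coordinate minimization can fail to converge [14].

Let $B\ge1$ bound the delays, and put

$$\gamma_B=\frac{B^B}{(B+1)^{B+1}}.$$

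Thus $\gamma_1=1/4$, $\gamma_2=4/27$, and $\gamma_B>1/(e(B+1))$. For the algorithm of §2, whose line searches may be inexact but do not overshoot, we prove the following.

(i) Suppose that each processor reads a past iterate and the order is essentially cyclic. Then every damping factor $\gamma\in(0,\gamma_B]$ gives primal convergence, for every problem satisfying Assumptions A and B.

(ii) Every $\gamma\in(\gamma_B,1]$ fails, even for a separable, strongly convex, piecewise quadratic cost.

(iii) Suppose that $f$ is separable and $\gamma\le\gamma_B$. Then the components of $E^Tp$ may be read at different times, and the order need only relax each coordinate infinitely often. If $P^*\ne\emptyset$, the multipliers converge along a path of length at most $C(E,B)\,\mathrm{dist}(p^0,P^*)$.

(iv) Suppose instead that the components of $p$ are read at different times, as in [5], [6], and that $B\ge2$. Then no damping factor works for all matrices. For separable costs there is one that depends only on $E$ and $B$.

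The number $\gamma_B$ is the classical oscillation threshold of the scalar recursion $u_{r+1}=u_r-\gamma u_{r-B}$ [15]. The idea of rewriting a multistep recursion through convex combinations is familiar from time-stepping schemes [16]. Our main device is an exact simulation: the delayed iterates are the means of a finite system of particles that performs ascent without delays. For (iii) and (iv) we also need a length inequality for separable convex functions, whose proof uses Rockafellar's conformal decomposition [18].

The algorithm is stated in §2. We prove (i) in §3, (ii) in §4, (iii) in §5 and (iv) in §6. The length inequality is proved in §7, and §8 contains concluding remarks.

## 2. Asynchronous Relaxation Algorithm

A shared memory holds $p$ and $t=E^Tp$, starting from some $p^0\ge0$. Each write is indivisible, and iterations are numbered in the order of their writes. Fix a damping factor $\gamma\in(0,1]$ and a tolerance $\alpha\in(0,1)$.

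**Asynchronous Relaxation (AR) Iteration**

Choose an index $i$, and read possibly outdated values $\hat t$ and $\hat p_i$. Put

$$\varphi(\lambda)=b_i\lambda-g(\hat t+\lambda E_i).$$

Find $\lambda\ge-\hat p_i$ such that

$$\lambda=0,\quad\text{or}\quad \theta\mapsto\varphi(\theta\lambda)\text{ is strictly increasing on }[0,1]; \tag{2.1}$$

$$|\varphi'(\lambda)|\le\alpha|\varphi'(0)|,\quad\text{or}\quad \hat p_i+\lambda=0\text{ and }\varphi'(\lambda)\le0. \tag{2.2}$$

Then write

$$p^{r+1}=p^r+\gamma\lambda e^i,\qquad t^{r+1}=t^r+\gamma\lambda E_i. \tag{2.3}$$

We denote the data of iteration $r$ by $i_r,\varphi_r,\lambda_r$, and we put $x^r=\chi(p^r)$. This is an inexact line search of the type used in §5.3 of [1]. Condition (2.1) adds that the step does not continue along a flat piece of $\varphi$.

A suitable $\lambda$ exists whenever $\hat p_i\ge0$. Start at $0$, move in the direction of ascent, and stop as soon as (2.2) holds. An upward search must stop, because $g(t)\ge\langle t,x^*\rangle-f(x^*)$ bounds $\varphi$ above on $[0,\infty)$. Nonnegativity of the iterates will be proved below, so no projection is needed in (2.3).

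Our basic assumptions on the delays and on the order are the following.

**Assumption C** (Snapshot Reading): At iteration $r$ we have $(\hat t,\hat p_i)=(t^{\sigma(r)},p_i^{\sigma(r)})$, where $\max\{0,r-B\}\le\sigma(r)\le r$.

**Assumption D** (Essentially Cyclic Order): For some $T$, every index is chosen at least once in any $T$ consecutive iterations.

## 3. Main Convergence Theorem

Put $\rho=B/(B+1)$ and $Q=(B+1)^{2B+1}$, so that $\gamma_B=(1-\rho)\rho^B$. We consider $Q$ particles in a vector space. To *merge* a set of particles is to move each of them to the mean of that set. The first of our three lemmas is the simulation described in §1.

**Lemma 1** Let $w^{r+1}=w^r+\gamma_Ba^r$ for $r\ge0$, let $w^r=w^0$ for $r<0$, and let $\delta_r\in\{0,\dots,B\}$. Start $Q$ particles at $w^0$. They can be moved in stages $r=0,1,\dots$ so that their mean before stage $r$ is $w^r$, and stage $r$ consists of

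(a) a merge that brings $\gamma_BQ$ particles to $w^{r-\delta_r}$;

(b) a translation of these particles by $a^r$;

(c) two further merges, the second of which takes at least one particle from $w^{r-B}$ to $w^{r+1-B}$.

**Proof:** Before stage $r$ we maintain nested sets of particles $\Omega_0\supset\dots\supset\Omega_B$ such that

$$|\Omega_l|=\rho^lQ,\qquad \text{the mean of }\Omega_l\text{ is }w^{r-l}.$$

The sets $\Omega_l\setminus\Omega_{l+1}$ for $l<B$, together with $\Omega_B$, are called layers. We also maintain that the particles of each layer coincide. All of this can be arranged for $r=0$.

In each layer, call a fraction $\rho$ of the particles *resting* and the others *free*. From each layer contained in $\Omega_{\delta_r}$, select a fraction $\rho^{B-\delta_r}$ of the free particles. The choice of $Q$ makes all these numbers integers. The number of selected particles is

$$\rho^{B-\delta_r}(1-\rho)\rho^{\delta_r}Q=\gamma_BQ.$$

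They form a proportional sample of $\Omega_{\delta_r}$, so their mean is $w^{r-\delta_r}$. Merge them and translate them by $a^r$. The overall mean is now $w^{r+1}$.

Let $\Omega_0'$ consist of all particles. For $0\le l<B$, let $\Omega_{l+1}'$ consist of the resting particles of $\Omega_l$. This set has size $\rho^{l+1}Q$ and mean $w^{r-l}$, as required. To make each new layer coincide, merge all free particles, and then merge $\Omega_B'$. The last merge takes the resting particles of $\Omega_B$ from $w^{r-B}$ to $w^{r+1-B}$. Q.E.D.

Define $\Delta(y,t)=f(y)+g(t)-\langle t,y\rangle\ge0$. If $x=\nabla g(t)$, then $\Delta(y,t)=f(y)-f(x)-\langle t,y-x\rangle$. Direct substitution gives

$$q(p')-q(p)=\Delta(\chi(p'),E^Tp)+\langle\nabla q(p'),p'-p\rangle. \tag{3.1}$$

The next lemma and the last part of the proof of Proposition 1 follow the sequential analysis in [1], [2].

**Lemma 2**

(a) The set $\{\chi(p)\mid p\ge0,\ q(p)\ge q(p^0)\}$ lies in a compact level set $F$ of $f$.

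(b) If $y^k$ and $\nabla g(v^k)$ lie in $F$ and $\Delta(y^k,v^k)\to0$, then $y^k-\nabla g(v^k)\to0$.

**Proof:** (a) For such a $p$, let $t=E^Tp$ and $x=\chi(p)$. Since $Ex^*\ge b$,

$$\Delta(x^*,t)\le f(x^*)-q(p)\le f(x^*)-q(p^0)=:c.$$

Choose $\varepsilon>0$ such that $f\le f(x^*)+1$ at all points of $S$ within distance $\varepsilon$ of $x^*$. We may suppose that $R=\|x-x^*\|>\varepsilon$. With $u=(x-x^*)/R$, the subgradient inequality at $x$ gives

$$f(x^*)+1\ge f(x^*+\varepsilon u)\ge f(x^*)-c+\varepsilon\langle t,u\rangle.$$

Hence $f(x)\le f(x^*)+R\langle t,u\rangle\le f(x^*)+R(1+c)/\varepsilon$. The superlinear growth of $f$ now bounds $R$, and therefore $f(x)$.

(b) For $x=\nabla g(v)$, the subgradient inequality gives

$$\Delta(y,v)\ge f(x)+f(y)-2f((x+y)/2).$$

The right side is continuous on $F\times F$ and positive off the diagonal. Q.E.D.

**Lemma 3** Let Assumption C hold and let $\gamma\le\gamma_B$. Put $\tilde p^r=p^{\sigma(r)}+\lambda_re^{i_r}$. Then $p^r\ge0$ and $q(p^r)\ge q(p^0)$ for all $r$, and

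$$x^{r+1}-x^r\to0,\qquad \chi(\tilde p^r)-x^{\sigma(r)}\to0,\qquad \lambda_r\varphi_r'(\lambda_r)\to0.$$

**Proof:** Apply Lemma 1 with $w^r=p^r$, $\delta_r=r-\sigma(r)$ and $a^r=(\gamma/\gamma_B)\lambda_re^{i_r}$. A translated particle moves from $p^{\sigma(r)}$ toward $\tilde p^r$ and does not pass it. By induction, all particles, and hence all iterates, are nonnegative.

Let $\Phi$ be the sum of the values of $q$ at the particles, so that $\Phi\le Qf(x^*)$. When (3.1) is summed over the particles in a merge, the linear terms cancel. Thus a merge does not decrease $\Phi$, and the last merge of stage $r+B$ increases it by at least $\Delta(x^{r+1},t^r)$.

By concavity and (3.1), the translation in stage $r$ increases $\Phi$ by at least

$$\gamma Q\,[q(\tilde p^r)-q(p^{\sigma(r)})]=\gamma Q\,[\Delta(\chi(\tilde p^r),t^{\sigma(r)})+\lambda_r\varphi_r'(\lambda_r)].$$

Both terms on the right are nonnegative, the second by (2.1). So $\Phi$ is nondecreasing and bounded, and all the nonnegative quantities just listed tend to zero.

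Before stage $r$, concavity gives $q(p^r)\ge\Phi/Q\ge q(p^0)$. It follows that $q(\tilde p^r)\ge q(p^0)$ as well, and Lemma 2 completes the proof. Q.E.D.

**Proposition 1** Under Assumptions A–D, the AR algorithm with any $\gamma\in(0,\gamma_B]$ satisfies $x^r\to x^*$.

**Proof:** By Lemmas 2 and 3, $\{x^r\}$ lies in the compact set $F\subset S$. Let $x^r\to x'$ along a subsequence $\mathcal R$. We must show that $x'=x^*$. All limits below are taken along $\mathcal R$.

Fix $i$, and suppose that $\beta=b_i-\langle E_i,x'\rangle\ne0$. Consider the iterations $h\in[r-B,r+T]$ that choose $i$. By Lemma 3, both $\varphi_h'(0)$ and $\varphi_h'(\lambda_h)$ tend to $\beta$, and so $\lambda_h\to0$.

For large $r$ the first alternative in (2.2) fails at these iterations. At least one of them has $h\ge r$, and for it the second alternative gives $\beta<0$ and $p_i^{\sigma(h)}=-\lambda_h\to0$. The difference $p_i^r-p_i^{\sigma(h)}$ is a sum of boundedly many steps from the same window, so $p_i^r\to0$.

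We have shown that $x'\in X$, and that $p_i^r\to0$ for every constraint that is inactive at $x'$. Consequently

$$\liminf\,\langle t^r,y-x'\rangle\ge0\qquad\text{for all }y\in X.$$

Suppose that $y\in S\cap X$ and $\delta\in(0,1)$ satisfy

$$x^r+\delta(y-x')\in S\quad\text{for all large }r\in\mathcal R. \tag{3.2}$$

Then $f(x^r+\delta(y-x'))\ge f(x^r)+\delta\langle t^r,y-x'\rangle$. Passing to the limit gives $f(x'+\delta(y-x'))\ge f(x')$, and convexity gives $f(y)\ge f(x')$.

If $y\in X\cap\mathrm{ri}(S)$, then $y+x^r-x'\in S$ for large $r$, so (3.2) holds. Letting $y$ approach $x^*$ along a segment, we obtain $f(x')\le f(x^*)$.

If $\mathrm{cl}(S)$ is polyhedral, take $y=x^*$. The point in (3.2) then lies in $\mathrm{cl}(S)$ for large $r$. Since $f$ is bounded on $S$ near $x'$ and is lower semicontinuous, $S$ and $\mathrm{cl}(S)$ agree near $x'$. So (3.2) holds for small $\delta$, and again $f(x')\le f(x^*)$.

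In both cases $x'=x^*$. Q.E.D.

## 4. The Threshold Is Exact

For $A\ge2$, consider the problem with $m=2$, $b=0$ and

$$f(x)=f_0(x_1)+f_0(x_2),\qquad f_0(\xi)=\begin{cases}\xi^2/(2A^2)&\text{if }\xi\ge0,\\ \xi^2/2&\text{if }\xi\le0,\end{cases}$$

$$E_1=(1,0),\quad E_2=(0,1),\quad E_3=-(1,A),\quad E_4=-(A,1). \tag{4.1}$$

The cost is strongly convex and has a Lipschitz gradient. Assumptions A and B hold, $x^*=0$, and $0\in P^*$. The derivative of the conjugate of $f_0$ at $\tau$ is $A^2\tau$ for $\tau\ge0$ and $\tau$ for $\tau\le0$. Exact line search therefore gives

$$\begin{aligned}\lambda&=-\hat t_2&&\text{for row 2, if }\hat t_2\le0,\\ \lambda&=(\hat t_1+\hat t_2/A)/2&&\text{for row 3, if }|\hat t_2|\le\hat t_1.\end{aligned} \tag{4.2}$$

Exchanging the two variables gives the formulas for rows 1 and 4. These steps are nonnegative and satisfy (2.1) and (2.2).

**Proposition 2** For every $\gamma\in(\gamma_B,1]$ there are a value of $A$, a periodic order satisfying Assumption D, and delays satisfying Assumption C for which the AR algorithm with exact line search generates an unbounded sequence $\{x^r\}$ on problem (4.1).

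**Proof:** Let $u_0=1$ and $u_{h+1}=u_h-\gamma u_{\max\{0,h-B\}}$. We recall why some $u_h$ is negative (cf. [15]). Otherwise all terms are positive, since a first zero would be followed by a negative term. The ratios $\theta_h=u_{h+1}/u_h$ then lie in $(0,1)$ and satisfy

$$\gamma=(1-\theta_h)\theta_{h-1}\cdots\theta_{h-B},\qquad h\ge B.$$

With $\theta=\limsup\theta_h$ this yields $\gamma\le(1-\theta)\theta^B\le\gamma_B$, a contradiction.

Let $u_k=-\kappa$ be the first negative term, and choose $A$ so that $\kappa(\gamma A/2-1)\ge2$. Suppose that $t=(a,a')$ with $a>0$ and $0\le a'\le a$. This holds initially for $p^0=e^1$.

Relax row 3 without delay. By (4.2), $a/2\le\lambda\le a$, so afterwards

$$0\le t_1\le a,\qquad t_2\le-(\gamma A/2-1)a.$$

Now relax row 2 exactly $k$ times. Number these relaxations $h=0,\dots,k-1$, and let relaxation $h$ read the state reached after $\max\{0,h-B\}$ of them. This multiplies $t_2$ by $u_k$. The result satisfies $0\le t_1\le a$ and $t_2\ge2a$.

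Repeat with the two variables exchanged, and continue alternately. Each round at least doubles $\|t\|_\infty$, so $x^r=\nabla g(t^r)$ is unbounded. Q.E.D.

**Note:** The example does not depend on a processor missing its own updates. Replace each of rows 1 and 2 by $B+1$ copies, used in rotation. Then $t^r$ is unchanged, and every iteration reads the current value of its own multiplier.

## 5. Convergence for Separable Costs

In this section $f(x)=\sum_jf_j(x_j)$, so that $g(t)=\sum_jg_j(t_j)$ and Assumption B reduces to feasibility. An iteration with index $i$ is said to *touch* $p_i$ and those $t_j$ with $e_{ij}\ne0$. It needs to read only these components, and we can weaken Assumption C as follows.

**Assumption C′** (Componentwise Reading): For each component touched by an iteration, the value read is the one it had before the last $\delta$ iterations that touched it. Here $\delta\in\{0,\dots,B\}$ may depend on the component and on the iteration.

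For sparse $E$, this $B$ can be much smaller than the number of processors. The vector $\hat t$ need not equal $E^Tp$ for any $p$.

We use the following inequality, which is proved in §7.

**Proposition 3** For every finite set $\mathcal D\subset\Re^\nu$ there is a constant $C$ with the following property. Let $G:\Re^\nu\to\Re$ be separable, convex and differentiable, let $c\in\Re^\nu$, and let $u^0,\dots,u^k$ be the vertices of a polygonal path. Call a step *regular* if it is a positive multiple of a vector in $\mathcal D$ and, along it,

- either $G$ is strictly decreasing,
- or $G$ is nonincreasing and the distance to $c$ is strictly decreasing.

If the other steps have total length $\varepsilon$, then

$$\sum_{r<k}\|u^{r+1}-u^r\|\le C(\|u^k-u^0\|+\varepsilon).$$

A *circuit* of a subspace is a unit vector in it with minimal support. A subspace has finitely many circuits. A vector $d$ *conforms* to $v$ if $d_jv_j>0$ whenever $d_j\ne0$. Every nonzero vector in a subspace is a positive combination of circuits that conform to it ([18], Chapter 10).

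Put $z(p)=(E^Tp,p)$, let $\Lambda$ be the range of this linear map, and let $G(t,p)=g(t)-\langle b,p\rangle$. Then $G=\sum_lG_l$ is separable on $\Re^{m+n}$, and $G(z(p))=-q(p)$.

**Lemma 4** Let $p\ge0$ and $p^*\in P^*$. Then $z(p)$ is joined to $z^*=z(p^*)$ by finitely many steps parallel to circuits of $\Lambda$, along which $G$ is nonincreasing and the distance to $z^*$ is strictly decreasing.

**Proof:** Take the terms of a conformal decomposition of $z^*-z(p)$ one after another. Every component moves monotonically toward its value at $z^*$, which proves the claim about distance. If $z$ and $z+\theta d$, with $\theta>0$, lie on the step with direction $d$, convexity of each $G_l$ gives

$$G(z+\theta d)-G(z)\le G(z^*)-G(z^*-\theta d).$$

The point $z^*-\theta d$ lies in $\Lambda$, and componentwise between $z(p)$ and $z^*$. It is therefore dual feasible, so the right side is nonpositive. Q.E.D.

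**Proposition 4** Let $f$ be separable, let Assumptions A, B and C′ hold, and let $\gamma\in(0,\gamma_B]$. Then $p^r\ge0$ for all $r$. Moreover, there is a constant $C$, depending only on $E$ and $B$, such that the following hold for every order of relaxation.

(a) $\sum_{r<k}\|p^{r+1}-p^r\|\le C\|p^k-p^0\|$ for all $k$.

(b) If $P^*\ne\emptyset$, then $\sum_{r}\|p^{r+1}-p^r\|\le C\,\mathrm{dist}(p^0,P^*)$.

(c) Suppose that each index is chosen infinitely often. If $P^*\ne\emptyset$, then $p^r$ converges to a point of $P^*$ and $x^r\to x^*$. If $P^*=\emptyset$, then $\|p^r\|\to\infty$.

**Proof:** Give each component $l$ of $z$ its own scalar particles $u_{l1},\dots,u_{lQ}$. Apply Lemma 1 to each component, with one stage for every iteration that touches it. As in Lemma 3, the particles representing $p$ remain nonnegative.

We turn these motions into one polygonal path in $\Re^{(m+n)Q}$, and apply Proposition 3 to

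$$\bar G(u)=\sum_l\sum_{a=1}^QG_l(u_{la}).$$

Let $c$ be any configuration in which the particles of each component coincide.

Carry out a merge as follows. Choose one particle below the mean of the set and one above it. Move them toward each other at equal speeds until one reaches the mean, and repeat. Along each such step $\bar G$ is nonincreasing by convexity, and the distance to $c$ is strictly decreasing.

At iteration $r$, first perform merge (a) of Lemma 1 in every touched component. Each touched component now has $\gamma_BQ$ selected particles at the value that was read. Form $\gamma_BQ$ disjoint groups, each containing one selected particle from every touched component. Translate the groups one at a time by $(\gamma/\gamma_B)\lambda_r(E_{i_r},e^{i_r})$. During such a translation $\bar G$ changes by $\varphi_r(0)-\varphi_r(\theta\lambda_r)$, where $\theta$ runs from $0$ to $\gamma/\gamma_B\le1$. By (2.1) it is strictly decreasing. Finish with the merges (c).

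All these steps are regular for a finite set of directions that depends only on $E$ and $B$. The translations at iteration $r$ have total length at least $Q\|p^{r+1}-p^r\|$.

After $k$ iterations, merge all particles of each component. The path then runs from $Q$ copies of $z(p^0)$ to $Q$ copies of $z(p^k)$, and Proposition 3 gives (a).

For (b), take $p^*\in P^*$ and let $c$ consist of $Q$ copies of $z(p^*)$. Extend the path to $c$ by applying Lemma 4 to each copy in turn. Apply Proposition 3, let $k\to\infty$, and minimize over $p^*$.

For (c), suppose first that the path of $p^r$ has finite length, with limit $p^\infty$. Then $\lambda_r\to0$, and by Assumption C′ the values read converge to the corresponding components of $z(p^\infty)$. Passing to the limit in (2.2) shows, for each $i$, that either $\partial_iq(p^\infty)=0$, or $p_i^\infty=0$ and $\partial_iq(p^\infty)\le0$. Hence $p^\infty\in P^*$ and $x^r\to x^*$.

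The length is finite if $P^*\ne\emptyset$, by (b). It is also finite if $\{p^r\}$ has a bounded subsequence, by (a). Both assertions follow. Q.E.D.

**Notes:**

1. Problem (4.1) is separable, and Assumption C implies Assumption C′. So $\gamma_B$ is also the exact threshold in Proposition 4.
2. In §3 of [1] it is proposed to reset $p$ when it grows large, because $P^*$ may be unbounded. Part (b) shows that in the present setting the multipliers stay bounded without resets.

## 6. Reading the Multipliers Separately

In the partially asynchronous model of [5], [6], a processor reads the individual multipliers and forms $E^Tp$ from them.

**Assumption C″:** At iteration $r$ we have $\hat t=E^T\hat p$, where $\hat p_l=p_l^{\sigma_l(r)}$, $\max\{0,r-B\}\le\sigma_l(r)\le r$, and $\sigma_{i_r}(r)=r$.

The iterates are nonnegative because the relaxed multiplier is read without delay. A processor can now see a correction while missing the update that prompted it, and this changes the answer.

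**Proposition 5** Let Assumptions A, B and C″ hold.

(a) There is $c(E)>0$ such that the conclusions of Proposition 4 hold for every separable $f$ and every $\gamma\in(0,c(E)/B]$.

(b) For every $\gamma\in(0,1]$, exact line search in a cyclic order with $B=2$ can generate an unbounded sequence $\{x^r\}$ on problem (4.1) with $A=64/\gamma^3$.

**Proof:** (a) Let $\mu$ be the least nonzero $|e_{ij}|$, and assume $\gamma\le1/4$. Consider the path $z^r=z(p^r)$ and an iteration with $\lambda\ne0$.

Suppose that $\|t^r-\hat t\|_\infty\le\mu|\lambda|/4$. Then $\lambda e_{ij}(t_j^{r+1}-\hat t_j-\lambda e_{ij}/2)\le0$ for every $j$. Monotonicity of $g_j'$ and (2.1) give

$$\langle\nabla G(z^{r+1}),z^{r+1}-z^r\rangle\le-\gamma\lambda\varphi'(\lambda/2)<0,$$

so the step is regular for the directions $\pm(E_i,e^i)$.

Otherwise $|\lambda|<4\|t^r-\hat t\|_\infty/\mu$. The length of the step is then at most $C_1\gamma$ times the total length of the preceding $B$ steps, where $C_1$ depends only on $E$.

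Hence the steps that are not regular make up at most a fraction $C_1\gamma B$ of the length of any initial part of the path. If $CC_1\gamma B\le1/2$, this term can be absorbed into the left side of Proposition 3. We obtain conclusion (a) of Proposition 4. Appending the path of Lemma 4 gives (b), and (c) follows as before.

(b) Suppose that a relaxation of row 3 has just changed $t$ from $t^-$ to $t^--(a/A)(1,A)$, where $a>0$ and $\|t^-\|_\infty\le\gamma a/4$. Starting from $p^0=e^1$, a first relaxation without delay achieves this with $a=\gamma A/2$.

Relax row 2 without delay. This adds $\gamma(a-t_2^-)$ to $p_2$ and leaves $\|t\|_\infty\le2a$. Next relax row 4, reading the new $p_2$ but the old $p_3$. Then

$$|\hat t_1|=|t_1^-|\le\gamma a/4,\qquad \hat t_2=(1-\gamma)t_2^-+\gamma a\ge3\gamma a/4.$$

By (4.2), $\lambda\ge\hat t_2/4$. The write subtracts $(a'/A)(A,1)$ from $t$, where $a'=A\gamma\lambda\ge12a/\gamma$.

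Since $2a\le\gamma a'/4$, we are in the initial situation with the variables exchanged and $a'$ in place of $a$. The order $3,2,4,1,\dots$ therefore makes $t^r$, and hence $x^r$, unbounded. Q.E.D.

## 7. Proof of the Length Inequality

We show that arbitrarily many descent steps can be replaced by a certificate of descent of bounded size. The notation of this section is independent of (P).

### 7.1 Certificates

A *slope map* is a list of nondecreasing functions $s_1,\dots,s_\nu:\Re\to\Re$. The *slope* at $u$ is $s(u)=(s_j(u_j))_j$.

Take $\nu$ disjoint copies of the real line, called axes. The *arc* from $a$ to $a'$ on an axis is the function equal to $\mathrm{sign}(a'-a)$ between these points and zero elsewhere. Let $[u,u']$ be the sum over $j$ of the arcs from $u_j$ to $u_j'$ on axis $j$. Then $[u,u']+[u',u'']=[u,u'']$ almost everywhere.

A *pattern* $\pi$ is a finite list of pairs $(j_h,a_h)$ with $a_h\ne0$, in which axes may be repeated. Its *resultant* is $\bar\pi=\sum_ha_he^{j_h}$. A *trade* with pattern $\pi$ and size $\alpha>0$ is a list of arcs, from $v_h-\alpha a_h$ to $v_h$ on axis $j_h$, such that

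$$\sum_ha_hs_{j_h}(v_h)<0. \tag{7.1}$$

By monotonicity, moving an end point $v_h$ backward along its arc does not increase the left side.

For a subspace $L$, an *$L$-scheme* $\Sigma$ consists of an integer $N$ and finitely many patterns with resultants in $L$. A *$\Sigma$-certificate* for a function $\psi$ on the axes is a list of at most $N$ trades with these patterns. The list may be empty. Its *defect* is the integral of the absolute difference between $\psi$ and the sum of its arcs. Its *resultant* is the sum of the vectors $\alpha\bar\pi$ over its trades.

For $\psi=[u,u']$, the $\ell_1$ distance from the resultant to $u'-u$ is at most the defect. A bounded number of certificates can be added by enlarging the scheme, and the new defect is at most the sum of the old ones.

A certificate for $[u,u']$ is *reduced* if its arcs are nonoverlapping subarcs of those of $[u,u']$, with the same orientations. Every trade in a reduced certificate satisfies

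$$\bar\pi\text{ conforms to }u'-u,\qquad\langle s(u),\bar\pi\rangle<0. \tag{7.2}$$

Constants and schemes below never depend on the slope map, on the points, or on the number of steps.

We twice use the following *discarding argument*. Let $K$ be a polyhedral cone in a nonnegative orthant, with a fixed finite set of generators, and let $J$ be a set of coordinates. Write $v\in K$ as a nonnegative combination of the generators, and discard those that do not vanish on $J$. The discarded part is nonnegative and has norm at most $C\|v_J\|$, where $C$ depends only on the generators.

**Lemma 5** For every scheme $\Sigma$ and subspace $L'$ there are an $L'$-scheme $\Sigma'$ and a constant $C$ with the following property. If $[u,u']$ has a $\Sigma$-certificate with defect $\varepsilon$, then it has a reduced $\Sigma'$-certificate with defect at most $C(\varepsilon+\mathrm{dist}(u'-u,L'))$.

**Proof:** The ends of all the arcs, including those of $[u,u']$, determine boundedly many bounded intervals $I_k$ on the axes. Let $I_k$ have length $\ell_k$ and lie on axis $j(k)$. Let $\omega_k\in\{0,\pm1\}$ be the value of $[u,u']$ on it. Call $I_k$ *bad* if the sum of the certificate's arcs has a different value there. The bad intervals have total length at most $\varepsilon$.

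Write the component of $u'-u$ orthogonal to $L'$ as the difference $z^+-z^-$ of its positive and negative parts. The sizes of the trades, the lengths $\ell_k$, and $z^\pm$ form a nonnegative solution of

$$\alpha|a_h|=\sum_{I_k\subset\text{ arc }h}\ell_k\quad\text{for every arc of every trade},$$

$$\sum_k\omega_k\ell_ke^{j(k)}-z^++z^-\in L'.$$

Only finitely many such homogeneous systems can occur. Discard the generators that are nonzero on a bad interval or in $z^\pm$.

Let $(\alpha',\ell')$ be a remaining generator for which some $\omega_k\ell_k'\ne0$. That interval is not bad, so it lies in an arc, and hence $\alpha'\ne0$. For any points $v_k'$ in the closures of the $I_k$, monotonicity gives

$$\sum_k\omega_k\ell_k's_{j(k)}(v_k')\le\sum_{\text{trades}}\alpha'\sum_ha_hs_{j_h}(v_h)<0.$$

So the pairs $(j(k),\omega_k\ell_k')$ with nonzero second entry form a pattern with resultant in $L'$, and every placement of its arcs in the corresponding intervals is a trade.

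Place these trades side by side, with the coefficients of the generators as their sizes. The certificate is reduced, and only discarded length remains uncovered. Q.E.D.

### 7.2 Composition of Certificates

Fix an $L$-scheme $\Sigma$. A *$\Sigma$-chain* consists of a slope map, points $u^0,\dots,u^k$, and a $\Sigma$-certificate for each *link* $[u^r,u^{r+1}]$. Its defect $\varepsilon$ is the sum of the defects of its links.

A family of chains is *compressible* if there are an $L$-scheme $\Sigma'$ and a constant $C$ such that, for every chain in the family, $[u^0,u^k]$ has a $\Sigma'$-certificate with defect at most $C\varepsilon$. By Lemma 5 with $L'=L$, we may take all certificates to be reduced whenever this is convenient.

**Lemma 6** For every $L$-scheme $\Sigma$, the family of all $\Sigma$-chains is compressible.

**Proof:** We use induction on $\dim L$, for all $\nu$ at once. If coordinate $j$ vanishes on $L$, reduced certificates have no arcs on axis $j$. All movement on that axis then counts as defect, and the axis can be deleted. This settles the case $L=\{0\}$. It also lets us assume that $L_j=\{u\in L\mid u_j=0\}$ is a proper subspace of $L$ for every $j$.

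Let $y(u)$ be the orthogonal projection of $s(u)$ onto $L$. If $d\in L$ conforms to $u'-u$, then

$$\langle y(u')-y(u),d\rangle=\sum_j|d_j|\,|s_j(u_j')-s_j(u_j)|\ge0. \tag{7.3}$$

Call a set $R\subset\Re^\nu$ *$\Sigma$-good* if the $\Sigma$-chains with all slopes $s(u^r)$ in $R$ form a compressible family. Call it *good* if it is $\Sigma$-good for every $L$-scheme $\Sigma$. Call it *locally good* if for every $\Sigma$ it has a $\Sigma$-good neighborhood.

*Step 1: Marking.* Suppose that some points of a chain are marked, and that every run of unmarked points belongs to a fixed compressible family. Compress each run and add its adjoining links. The marked points then form a chain in a fixed scheme $\Sigma_1$, with defect at most $C\varepsilon$. The parts before the first mark and after the last mark are treated in the same way. It therefore suffices to compress the chain of marked points. This has two consequences.

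(a) If $R$ is $\Sigma$-good, there is a scheme $\Sigma_1$ such that $R\cup R'$ is $\Sigma$-good whenever $R'$ is $\Sigma_1$-good. To see this, mark the points with slope in $R'$. In particular, finite unions of good sets are good, and finite unions of locally good sets are locally good.

(b) For fixed $j$, $K$ and $\Sigma$, the chains in which $u_j$ takes at most $K$ values are compressible. For $K=1$, reduced trades have resultants in $L_j$, and the induction hypothesis applies. For larger $K$, mark the points having one of the values, and use induction on $K$.

*Step 2: A monotone linear functional.* Let $\zeta\in L\setminus\{0\}$ and $\Sigma$ be given. We claim that there is an open cone $V(\zeta)\subset L$ containing $\zeta$ for which the following chains are compressible: those in which every trade has $\langle\zeta,\bar\pi\rangle\le0$ and $y(u^k)\in V(\zeta)$.

Let $v$ be the sum of the resultants of the links, let $\tau=-\langle\zeta,v\rangle\ge0$, and let $L'=L\cap\zeta^\perp$. By the sign condition, the distances from the vectors $u^{r+1}-u^r$ to $L'$ sum to at most $C(\varepsilon+\tau)$. Lemma 5 and the induction hypothesis give a reduced certificate for $[u^0,u^k]$, in a fixed $L'$-scheme, with defect at most $C_1(\varepsilon+\tau)$.

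This certificate leaves boundedly many arcs uncovered. Let them have lengths $\ell_h$, signs $\omega_h$ and axes $j(h)$. Write $u^k-u^0-v=z^+-z^-$, with $\|z^+\|_1+\|z^-\|_1\le\varepsilon$. Then $(\ell,z^+,z^-,\varepsilon)$ is a nonnegative solution of

$$w:=\sum_h\omega_h\ell_he^{j(h)}-z^++z^-\in L,\qquad \sum_h\ell_h\le C_1(\varepsilon-\langle\zeta,w\rangle).$$

Indeed, $w$ differs from $v$ by a vector in $L'$.

Again only finitely many systems occur. Discard the generators that are nonzero in $z^\pm$ or $\varepsilon$, at a cost of at most $C\varepsilon$. Each remaining generator defines a pattern with resultant $w'\in L$ and $\langle\zeta,w'\rangle<0$. Let $V(\zeta)$ be the set of $y\in L$ such that $\langle y,w'\rangle<0$ for all these $w'$.

For any placement of such a pattern in the uncovered arcs, the left side of (7.1) is at most $\langle s(u^k),w'\rangle<0$. Adding these trades leaves a defect of at most $C\varepsilon$, which proves the claim.

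*Step 3: Every compact set $Z$ disjoint from $L^\perp$ is locally good.* We use induction on the number of coordinates that are not constant on $Z$.

Suppose first that $Z$ is a point, with projection $\zeta\ne0$ onto $L$. Reduce the certificates. There are finitely many patterns, so (7.2) forces $\langle\zeta,\bar\pi\rangle\le0$ for every trade when the slopes are near $Z$. Step 2 then applies.

Now suppose that coordinate $j$ is not constant on $Z$. The slices of $Z$ on which it is constant are locally good, by induction. Let $M$ bound the absolute values of all coordinates within distance $1$ of $Z$. We need the following fact.

($*$) For every scheme and every integer $W$ there is $\theta\in(0,1]$ for which the following chains are compressible: those whose slopes are within $\theta$ of $Z$ and whose values $s_j(u_j^r)$ lie in some $W$ intervals of length $\theta$.

To prove it, take $\xi\in[-M,M]^W$. By Step 1(a), the union of the slices at $\xi_1,\dots,\xi_W$ has a neighborhood that is good for the given scheme. By compactness, for some $\theta_\xi\in(0,1]$ this neighborhood contains every point within $\theta_\xi$ of $Z$ whose $j$th coordinate is within $2\theta_\xi$ of some $\xi_l$. Cover $[-M,M]^W$ by finitely many of the open maximum-norm balls with centers $\xi$ and radii $\theta_\xi$. The smallest of these radii serves as $\theta$.

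*Coarse bands.* Apply ($*$) to $\Sigma$ with one interval, obtaining $\theta_0$. Partition $[-M,M]$ into $N_0$ intervals of length at most $\theta_0$, called coarse bands. Mark $u^0$ and every point at which $s_j$ changes band. By Step 1, we need only treat chains, in a fixed scheme $\Sigma_1$, in which every link is reduced and changes band.

Let $n_1\ge1$ bound the number of arcs in a $\Sigma_1$-certificate, and put $W=2N_0(3n_1+3)$. Apply ($*$) to $\Sigma_1$ with $W+1$ intervals, obtaining $\theta\le\theta_0$. We shall compress the chains whose slopes are within $\theta$ of $Z$.

Truncate the values of every $s_l$ to $[-M,M]$. This does not affect reduced certificates between points of the chain.

*Zones and blocks.* Cover $[-M,M]$ by $N_1$ consecutive half-open intervals of length $\theta$, called fine bands. Their inverse images under $s_j$ in $[\min_ru_j^r,\max_ru_j^r]$ are intervals, called *zones*.

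Divide the links into consecutive *blocks*, so that the starting points of the links of each block occupy exactly $W$ zones. The last block may occupy fewer, in which case it is called incomplete. By ($*$), runs of links within a block are compressible. The *width* of a complete block is the length of the shortest of its $W$ zones.

Fix $w\in L$ with $w_j=1$, and put $\kappa'=\theta/(M\|w\|_1)$ and $\kappa=\kappa'/(3n_1)$.

*Claim.* A complete block of width $\ell$ contains a link $[u,u']$ with the following property. For every point $v$ and every $|\tau|\le\kappa\ell$, the function $[u,u']+[v,v+\tau w]$ has a certificate in a fixed $L$-scheme, with defect at most $C$ times that of the link.

To prove this, choose one link starting in each of the $W$ zones. At least $3n_1+3$ of these links start in the same coarse band and leave it in the same direction. Among them, the one that starts farthest back crosses at least $3n_1+1$ of the $W$ zones completely. This is our link.

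The end slopes of its arcs on axis $j$ lie in at most $n_1$ fine bands. Excluding these bands and their neighbors, we find a crossed zone $I$ on which $s_j$ differs by at least $\theta$ from all these end slopes.

We may assume $\tau\ne0$. If the defect of the link is at least $\ell/2$, keep its certificate. The defect grows by at most $\kappa\ell\|w\|_1$, which is allowed.

Otherwise some arc meets $I$ in length greater than $\ell/(2n_1)$. It therefore has a closed subarc of length $|\tau|/\kappa'$ inside $I$. Let $a$ be the coefficient of this arc in its pattern. Cut all arcs of its trade in the same proportions, obtaining at most three trades, one of which has this subarc. For that trade the left side of (7.1) is less than $-\theta|a|$, and its size is $|\tau|/(\kappa'|a|)$.

Append the arcs of $[v,v+\tau w]$ to that trade. This appends the pairs $(l,\mathrm{sign}(\tau)\kappa'|a|w_l)$, for $w_l\ne0$, to its pattern. The left side of (7.1) grows by at most $\kappa'|a|M\|w\|_1=\theta|a|$, so it remains negative. Only finitely many new patterns arise, and their resultants lie in $L$. The Claim is proved.

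*Moving points to a grid.* The widths take at most $N_1$ values. Hence among any $2N_1+1$ consecutive complete blocks there is an interior one whose width is at most the widths of both its neighbors. Otherwise the widths would consist of a strictly increasing run followed by a strictly decreasing run, with at most $2N_1$ terms in all.

Divide the complete blocks into batches of $2N_1+1$, leaving a bounded remainder. In each batch choose such a block, of width $\ell$ say, and a starting point $u$ in its shortest zone. Form a grid by dividing the closure of every zone into $\lceil1/\kappa\rceil$ equal parts. Replace $u$ by a point $u+\tau w$, with $|\tau|\le\kappa\ell$, whose $j$th coordinate is on the grid.

For two consecutive chosen points we have

$$[u+\tau w,u'+\tau'w]=[u+\tau w,u]+[u,u']+[u',u'+\tau'w].$$

By the Claim, a link in the block after that of $u$ absorbs the first term. A link in the block before that of $u'$ absorbs the last term. These links lie in different batches, so they are distinct. The rest of $[u,u']$ consists of boundedly many runs within blocks.

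The displaced points thus form a chain in a fixed scheme, with defect at most $C\varepsilon$. Its $j$th coordinate takes boundedly many values, so Step 1(b) compresses it. The initial and final parts also consist of boundedly many blocks and are treated in the same way. The same is true of the whole chain if there is no batch.

Finally, reduce the resulting certificate for $[u^0,u^k]$. It is then valid for the untruncated slope map. This completes Step 3.

*Step 4: Chains with $0<\max_r\|y(u^r)\|\le16\min_r\|y(u^r)\|$ are compressible.* Trades are unaffected if the slope map is multiplied by a positive number or shifted by a vector in $L^\perp$. So we may assume that $1\le\|y(u^r)\|\le16$.

Let $\mu$ be the least absolute value of a nonzero entry of a circuit of $L$, and put $H=32/\mu$. Let $\mathcal F_j$ be the family of these chains in which each of the first $j$ coordinates of the slope varies by at most $2H$.

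For a chain in $\mathcal F_\nu$, subtract $s(u^0)-y(u^0)$ from the slope map. Its slopes then lie in a fixed compact set disjoint from $L^\perp$. By Step 3, $\mathcal F_\nu$ is compressible.

Suppose that $\mathcal F_j$ is compressible, and take a chain in $\mathcal F_{j-1}$. Mark $u^0$. Then repeatedly mark the first point at which $s_j$ differs by more than $H$ from its value at the last mark. By Step 1 we may pass to the chain of marked points, with reduced certificates.

If a trade in this chain had $\bar\pi_j\ne0$, then some circuit $d$ with $d_j\ne0$ would conform to the displacement of its link. The left side of (7.3) would exceed $\mu H=32$, which is impossible. So all resultants lie in $L_j$, and the induction hypothesis shows that $\mathcal F_{j-1}$ is compressible. Descending to $\mathcal F_0$ proves Step 4.

*Step 5: Arbitrary slopes.* We call a set of unit vectors in $L$ good, or $\Sigma$-good, if the set of slopes whose projections point in these directions has that property. We show that every unit vector $\xi\in L$ has a good neighborhood in the unit sphere of $L$. The proof is by induction on the number of circuits orthogonal to $\xi$.

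Let $U$ be the compact neighborhood consisting of the unit vectors $\zeta\in L$ such that

$$\tfrac12\langle\xi,d\rangle\le\langle\zeta,d\rangle\le2\langle\xi,d\rangle\quad\text{for every circuit }d\text{ with }\langle\xi,d\rangle>0. \tag{7.4}$$

Let $Z$ consist of the $\zeta\in U$ that are orthogonal to every circuit orthogonal to $\xi$. Points of $U\setminus Z$ are orthogonal to fewer circuits than $\xi$ is, so compact subsets of $U\setminus Z$ are good. By Step 1(a), it suffices to find, for each $\Sigma$, a $\Sigma$-good set $V\supset Z$ that is open relative to $U$.

Take a chain with directions in $U$. Mark $u^0$. Then repeatedly mark the first point at which $\|y\|$ has changed by a factor greater than $4$ since the last mark. By Steps 1 and 4 we may pass to the marked points, with reduced certificates in a fixed scheme $\Sigma_1$.

Choose $V$ with two properties. First, every resultant of a pattern of $\Sigma_1$ that has positive inner product with all of $Z$ has positive inner product with all of $V$. Second, $V$ is covered by finitely many of the cones $V(\zeta)$, $\zeta\in Z$, that Step 2 provides for $\Sigma_1$.

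Assume that the directions lie in $V$. Consider a trade in some link, and decompose its resultant $\bar\pi$ into conforming circuits $d$.

- If $\|y\|$ decreases along the link, (7.3) and (7.4) exclude $\langle\xi,d\rangle>0$. Hence $\langle\zeta,\bar\pi\rangle\le0$ for all $\zeta\in Z$.
- If $\|y\|$ increases, they exclude $\langle\xi,d\rangle<0$. Hence $\langle\zeta,\bar\pi\rangle$ is either zero on all of $Z$ or positive on all of $Z$. The latter contradicts (7.2), by the choice of $V$.

So every trade has $\langle\zeta,\bar\pi\rangle\le0$ for every $\zeta\in Z$. The final projected slope lies in one of the finitely many cones $V(\zeta)$, and Step 2 shows that $V$ is $\Sigma$-good.

By compactness and Step 1(a), the whole unit sphere of $L$ is good. The set $L^\perp$ is also good, because by (7.2) a reduced certificate is empty when its initial slope lies in $L^\perp$. Hence $\Re^\nu$ is good. Q.E.D.

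### 7.3 Proof of Proposition 3

We may take the vectors of $\mathcal D$ to have unit length. Add a coordinate $0$ that records the accumulated length of the regular steps, and let $\ell$ be its total increase. Put $s_0=0$, and for $j\ge1$ put

$$s_j(u_j)=G_j'(u_j)+\eta(u_j-c_j).$$

Fix $\theta\in(0,1)$, and remove the final fraction $\theta$ of each regular step. At the end of the shortened step, either the directional derivative of $G$ is negative, or it is nonpositive and that of $\|u-c\|^2$ is negative. There are finitely many steps, so for small $\eta>0$ every shortened step is a trade. Its pattern lists the nonzero entries of $(1,d)$ for some $d\in\mathcal D$.

Give the steps that are not regular the empty certificate. We obtain a chain with defect at most $C(\varepsilon+\theta\ell)$. By Lemmas 6 and 5, its end points have a reduced certificate, in a scheme that depends only on $\mathcal D$, with defect at most $C(\varepsilon+\theta\ell)$.

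Since $s_0=0$, every trade has an arc off axis $0$. There are finitely many patterns, so the length of a trade on axis $0$ is at most $C$ times its length on the other axes. Since the certificate is reduced, the latter lengths sum to at most $\|u^k-u^0\|_1$. Therefore

$$\ell\le C\|u^k-u^0\|+C(\varepsilon+\theta\ell).$$

The constants do not depend on $\eta$ or $\theta$, and letting $\theta\to0$ proves the proposition. Q.E.D.

## 8. Conclusion and Extensions

With snapshot reading, the damping that makes dual coordinate ascent safe under Assumptions A, B and D is determined by the delay alone, and its largest value is $B^B/(B+1)^{B+1}$. For separable costs the same value allows componentwise reading of $E^Tp$, and it gives convergence of the multipliers whenever (D) has a solution. The choice of what to read matters: by Proposition 5, no damping independent of $E$ protects componentwise reading of $p$ once $B\ge2$.

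Separability cannot simply be dropped from Proposition 3, because of the bounded nonconvergent coordinate descent sequences in [14]. The constants $C(E,B)$ and $c(E)$ come from compactness arguments, and we have no useful estimates for them. Our model also treats each write as indivisible. We do not know whether $\gamma_B$ remains safe when the components of one update are written at different times.

## References

[1] Tseng, P., "Dual coordinate ascent for problems with strictly convex costs and linear constraints: a unified approach," LIDS-P-1792, M.I.T. (1988).

[2] Tseng, P. and Bertsekas, D.P., "Relaxation methods for problems with strictly convex costs and linear constraints," Mathematics of Operations Research, 16 (1991), 462–481.

[3] Kiwiel, K.C., "Free-steering relaxation methods for problems with strictly convex costs and linear constraints," Mathematics of Operations Research, 22 (1997), 326–349.

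[4] Bertsekas, D.P. and El Baz, D., "Distributed asynchronous relaxation methods for convex network flow problems," SIAM J. Control and Optimization, 25 (1987), 74–85.

[5] Tseng, P., Bertsekas, D.P. and Tsitsiklis, J.N., "Partially asynchronous, parallel algorithms for network flow and other problems," SIAM J. Control and Optimization, 28 (1990), 678–710.

[6] Bertsekas, D.P. and Tsitsiklis, J.N., Parallel and Distributed Computation: Numerical Methods, Prentice-Hall (1989).

[7] Sun, T., Hannah, R. and Yin, W., "Asynchronous coordinate descent under more realistic assumptions," Advances in Neural Information Processing Systems, 30 (2017).

[8] Liu, J. and Wright, S.J., "Asynchronous stochastic coordinate descent: parallelism and convergence properties," SIAM J. Optimization, 25 (2015), 351–376.

[9] Hsieh, C.-J., Yu, H.-F. and Dhillon, I.S., "PASSCoDe: parallel asynchronous stochastic dual co-ordinate descent," Proc. 32nd International Conference on Machine Learning (2015).

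[10] Bertsekas, D.P., Hosein, P.A. and Tseng, P., "Relaxation methods for network flow problems with convex arc costs," SIAM J. Control and Optimization, 25 (1987), 1219–1243.

[11] Luo, Z.-Q. and Tseng, P., "On the convergence of the coordinate descent method for convex differentiable minimization," J. Optimization Theory and Applications, 72 (1992), 7–35.

[12] Güntürk, C.S. and Thao, N.T., "Unrestricted iterations of relaxed projections in Hilbert space: regularity, absolute convergence, and statistics of displacements," arXiv:1901.07516 (2019).

[13] Peyré, G., "Robust sublinear convergence rates for iterative Bregman projections," arXiv:2602.01372 (2026).

[14] Bolte, J. and Pauwels, E., "Curiosities and counterexamples in smooth convex optimization," arXiv:2001.07999 (2020).

[15] Erbe, L.H. and Zhang, B.G., "Oscillation of discrete analogues of delay equations," Differential and Integral Equations, 2 (1989), 300–309.

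[16] Hundsdorfer, W., Ruuth, S.J. and Spiteri, R.J., "Monotonicity-preserving linear multistep methods," SIAM J. Numerical Analysis, 41 (2003), 605–623.

[17] Rockafellar, R.T., Convex Analysis, Princeton University Press (1970).

[18] Rockafellar, R.T., Network Flows and Monotropic Optimization, Wiley-Interscience (1984).
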